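# Debiasing Sparse Projection-posteriors with Arbitrary Penalties under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse projection-posterior applies a penalized least squares map to draws from a conjugate posterior. Existing high-dimensional coverage proofs need far fewer than $\sqrt n$ active groups. We show that, under a Gaussian design with known covariance, one debiasing formula works for every penalty, convex or not, if the map returns a global minimizer. The search must be confined to a bounded set covered by $e^{O(n)}$ models of dimension at most $(1-c)n$. The true coefficient vector must have bounded norm but need not be sparse. With bounded group sizes and a well-conditioned covariance, the credible ellipsoids have radius of order $n^{-1/2}$, and for large $n$ their coverage is within any fixed tolerance of the nominal level for all but a bounded number of groups. If $p=o(n^2)$, their scale factor consistently estimates the prediction error of a weighted posterior mean. For group SCAD, group MCP and best subset selection with $p=O(n)$, a size cap proportional to $n$ and a sufficiently sparse precision matrix, no group is exceptional. The general results also hold when minimization is replaced by posterior sampling under any prior on the search set.

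## 1. Introduction

In grouped regression, non-convex penalties such as group SCAD, group MCP and the count of active groups avoid the shrinkage bias of the group LASSO. The advantage matters most when the number of active variables is a fraction of the sample size $n$. Inference is also hardest there. The objective may have many competing minima, and its minimizer jumps as the data move.

Pal and Ghosal (2024) proposed a Bayesian treatment of these penalties. They draw from a conjugate normal posterior and send each draw through the penalized least squares map. To obtain coverage, they debias the draws as in Zhang and Zhang (2014) and van de Geer et al. (2014). Their bound on the remainder is negligible only for $o(\sqrt n)$ active groups, as is the bound of Mitra and Zhang (2016) for the debiased group LASSO. For group SCAD they also assume a beta-min condition and selection consistency. Their simulations, with about 100 or 200 active variables and at most 500 observations, lie far outside this range.

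Beyond sparsity $\sqrt n$, some knowledge of the design distribution is in general necessary for intervals of length $n^{-1/2}$ (Cai and Guo, 2017). The standard setting is a Gaussian design with known covariance. In it, the LASSO can be debiased after a degrees-of-freedom adjustment (Javanmard and Montanari, 2014; Celentano, Montanari and Wei, 2023). The work closest to ours is Bellec and Zhang (2023). It covers every convex penalty when $p/n$ stays below one, and every strongly convex penalty when $p/n$ is bounded.

Much less is known without convexity. Bellec and Tan (2024) debias a fixed number of iterates of first-order algorithms. Vilucchio et al. (2025) describe global minimizers under a replica stability condition. Such stability is predicted to fail for SCAD over part of its tuning range (Sakata and Xu, 2018). For ordinary posteriors in the proportional regime, Sáenz and Sur (2026) ask whether their description of the marginals can yield valid confidence intervals.

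We show that the projection-posterior removes the need for convexity or stability. Under the Gaussian design and the boundedness and model size conditions of Section 3.1, we obtain four results.

1. The debiased estimator has a finite-sample normal approximation for every penalty (Theorem 1).
2. The residual degrees of freedom, including the cost of the search, remain of order $n$ (Theorem 2).
3. With bounded group sizes and a well-conditioned covariance, the credible ellipsoids have nearly nominal coverage for all but a bounded number of groups (Theorem 3). For bounded separable penalties, $p=O(n)$ and a sufficiently sparse precision matrix, this holds for every group (Theorem 5).
4. For $p=o(n^2)$, the scale of the ellipsoids is asymptotically the prediction error (Theorem 4).

To our knowledge, these are the first results of this kind for global minimizers of arbitrary non-convex penalties when the model size is proportional to $n$.

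The mechanism is as follows. The residual is the gradient of the optimal value with respect to the response. Mixed partial derivatives commute, so a derivative of the residual with respect to the *design* is also a derivative with respect to the *response*. The conjugate posterior adds normal noise to the response and therefore controls such derivatives. As a result, the posterior mean residual is stable under changes in the design, even when each single fit is not.

Several ingredients are borrowed. Stabilizing subset selection by averaging perturbed fits goes back to Breiman (1996), and Berthet et al. (2020) study the smoothness of perturbed optimizers. Ye (1998) computes degrees of freedom by perturbation, and Tibshirani (2015) studies the part due to search. The passage from a derivative bound to a normal approximation is due to Bellec and Zhang (2021, 2023). Convex counterparts of Theorem 4 appear in Bellec (2023). The new ingredients are the bound on design derivatives and the comparison argument behind Theorem 2.

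Section 2 describes the method and Section 3 states the general results. Section 4 treats the usual non-convex group penalties, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Methodology

### 2.1 Model and Notation

We observe $Y=X\beta^0+\varepsilon$, with $X\in\mathbb R^{n\times p}$ and $\varepsilon\sim\mathcal N_n(0,\sigma^2I)$. The coordinates form $K$ groups of sizes $p_1,\dots,p_K$, the largest being $p_{\max}\le n$. The subvector of $u$ on group $g$ is $u_g$.

The rows of $X$ have covariance $\Sigma$. We put $\Theta=\Sigma^{-1}$, with diagonal blocks $\Theta_{gg}$, and $\|u\|_\Sigma^2=u^\top\Sigma u$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

### 2.2 Prior Specification and the Unrestricted Posterior

Fix a working error variance $\tau^2>0$ and take the prior $\beta\sim\mathcal N_p(0,\tau^2a_n^{-1}I)$. The number $\tau$ need not equal or estimate $\sigma$. We work in the limit $a_n\downarrow0$. A posterior draw of $X\beta$ is then the projection onto the column space of $X$ of
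$$Y+Z,\qquad Z\sim\mathcal N_n(0,\tau^2I),$$
where $Z$ is independent of the data. The losses $\|X\beta-Xu\|^2$ and $\|Y+Z-Xu\|^2$ differ by a term free of $u$, and we use the second.

### 2.3 Sparse Projection Maps

Let $\mathcal D\subset\mathbb R^p$ be nonempty and compact, and let $P:\mathcal D\to\mathbb R$ be any lower semicontinuous penalty. The *penalized map* returns
$$\beta^*\in\arg\min_{u\in\mathcal D}\Big\{\tfrac12\|Y+Z-Xu\|^2+P(u)\Big\},\tag{2.1}$$
with ties broken in any measurable way. With $P(u)=\frac n2\sum_g\mathcal P_\lambda(\|u_g\|)$, this is the map of Pal and Ghosal (2024) restricted to $\mathcal D$.

We also allow a *sampling map*. Given any probability measure $\pi$ on $\mathcal D$ and any $\kappa>0$, it draws $\beta^*$ from the law proportional to
$$\exp\{-\|Y+Z-Xu\|^2/(2\kappa)\}\,\pi(du).\tag{2.2}$$
This covers truncated spike-and-slab priors, whether or not they describe $\beta^0$ well. The results of Section 3 apply to both maps.

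### 2.4 The Debiased Projection-posterior

Write $\mathbb E_*$ for expectation over $(Z,\beta^*)$ given the data, and $\mathbb E$ for expectation over everything. Attach to each draw a residual and a weight:
$$r=Y+Z-X\beta^*,\qquad \nu=Z^\top r/\tau^2.$$
Put $\bar r=\mathbb E_*r$ and $\bar\nu=\mathbb E_*\nu$. Then
$$n-\bar\nu=\tau^{-2}\operatorname{tr}\operatorname{Cov}_*(X\beta^*,Z)$$
is the number of degrees of freedom, including those spent on jumps between models. Define
$$\tilde\beta=\frac{\mathbb E_*(\nu\beta^*)}{\bar\nu},\qquad \hat\beta^{\rm D}=\tilde\beta+\frac{\Theta X^\top\bar r}{\bar\nu},\qquad \hat v=\frac{n\|\bar r\|^2}{\bar\nu^2}.\tag{2.3}$$

We call $\mathcal N_p(\hat\beta^{\rm D},\hat v\Theta/n)$ the *debiased projection-posterior*. Its $(1-\alpha)$-credible ellipsoid for group $g$ is
$$\mathcal C_g=\big\{b:\ n(b-\hat\beta^{\rm D}_g)^\top\Theta_{gg}^{-1}(b-\hat\beta^{\rm D}_g)\le\hat v\,\chi^2_{p_g,1-\alpha}\big\}.\tag{2.4}$$
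If $\bar\nu=0$, we take the whole space.

**Algorithm 1.**

1. Draw $M$ independent copies of $Z$.
2. For each, compute $\beta^*$, $r$ and $\nu$.
3. Replace $\mathbb E_*$ in (2.3) by the average over the draws, and report (2.4).

One run serves all groups.

## 3. Main Results

### 3.1 Main Assumptions

**Assumption 3.1 (Gaussian design).** The rows of $X$ are independent $\mathcal N_p(0,\Sigma)$ vectors, independent of $\varepsilon$, with $\Sigma$ positive definite. The objects $\mathcal D,P,\pi,\kappa,\tau$ do not depend on the data.

**Assumption 3.2 (Bounded scale).** We have $\sigma,\tau\in[C_0^{-1},C_0]$, and $\|u-\beta^0\|_\Sigma\le C_0$ for all $u\in\mathcal D$.

**Assumption 3.3 (Model size).** The set $\mathcal D$ lies in a union of at most $e^{C_1n}$ linear subspaces, each of dimension at most $(1-c_1)n$, where $c_1>0$.

**Assumption 3.4 (Eigenvalues).** The eigenvalues of $\Sigma$ lie in $[C_2^{-1},C_2]$.

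Assumption 3.3 restricts the procedure only, since $\beta^0$ need not belong to $\mathcal D$. It is automatic if $p\le(1-c_1)n$. If $K=O(n)$, it holds once the number of selected columns is capped at $(1-c_1)n$. Larger $K$ is allowed with a smaller cap.

Below, $c$ and $C$ denote positive constants that depend only on the constants in the assumptions in force. In particular, they do not depend on the penalty or the prior.

### 3.2 Normal Approximation and Degrees of Freedom

Let
$$T=\mathbb E_*\big[\Theta X^\top r+\nu(\beta^*-\beta^0)\big].$$
When $\bar\nu\ne0$, this equals $\bar\nu(\hat\beta^{\rm D}-\beta^0)$.

**Theorem 1 (Normal approximation).** *Let Assumption 3.1 hold, and let $A\in\mathbb R^{p\times d}$ be deterministic with $A^\top\Theta A=I_d$. There is a random vector $\zeta\sim\mathcal N_d(0,I)$ such that*
$$\mathbb E\big\|A^\top T-\|\bar r\|\,\zeta\big\|\le\frac{3\sqrt d}{\tau}\Big(\mathbb E\big[\|r\|^2\|A^\top(\beta^*-\beta^0)\|^2\big]\Big)^{1/2}.$$

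The bound holds for all $n$, $p$ and $\beta^0$. It involves the estimation error only in the directions of interest, so the posterior need not be consistent.

To use the bound we must divide by $\|\bar r\|$. This needs justification, because the residuals of different draws could cancel and the search could use up all $n$ degrees of freedom. The next theorem excludes both possibilities.

**Theorem 2 (Residual degrees of freedom).** *Under Assumptions 3.1–3.3, with probability at least $1-Cn^{-1/2}$,*
$$cn\le\bar\nu\le Cn\qquad\text{and}\qquad cn\le\|\bar r\|^2\le Cn.$$
*For the penalized map, we also have $\mathbb E(cn-\nu)_+\le C\sqrt n$.*

Hence $\hat v$ is of order one. For the penalized map, almost all the weights in $\tilde\beta$ are positive.

### 3.3 Uncertainty Quantification

Define the risk of a draw on group $g$ by
$$\delta_g=\mathbb E\big[(\beta^*_g-\beta^0_g)^\top\Theta_{gg}^{-1}(\beta^*_g-\beta^0_g)\big].$$

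**Theorem 3 (Coverage).** *Under Assumptions 3.1–3.3, for every group $g$,*
$$\sup_{0<\alpha<1}\big|\mathbb P(\beta^0_g\in\mathcal C_g)-(1-\alpha)\big|\le C\big\{n^{-1/2}+(p_g\delta_g)^{1/4}\big\}.$$
*If Assumption 3.4 also holds, then $\sum_g\delta_g\le C$. In that case, for every $\eta>0$, at most $Cp_{\max}\eta^{-4}$ groups have coverage error above $\eta+Cn^{-1/2}$.*

No sparsity, beta-min or irrepresentability condition appears. For coverage on average over the groups, $\Theta$ may be estimated and the number of draws may grow arbitrarily slowly.

**Corollary 1 (Estimated precision matrix).** *Let Assumptions 3.1–3.4 hold, with $p_{\max}$ and $n/p$ bounded. Let $\hat\Theta$ be symmetric, possibly computed from the same data, with $\|\hat\Theta-\Theta\|_{\rm op}\to0$ in probability. Let $\hat{\mathcal C}_g$ be the output of Algorithm 1 with $\hat\Theta$ in place of $\Theta$ and $M\to\infty$. Then*
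$$\frac1K\sum_{g=1}^K\big|\mathbb P(\beta^0_g\in\hat{\mathcal C}_g)-(1-\alpha)\big|\to0.$$

Such an estimator exists when each row of $\Theta$ has $o(\sqrt{n/\log p})$ nonzero entries (Sun and Zhang, 2013).

### 3.4 Width and Prediction Error

**Theorem 4 (Width of the credible sets).** *Under Assumptions 3.1–3.3, if $p=o(n^2)$, then*
$$\hat v=\sigma^2+\|\tilde\beta-\beta^0\|_\Sigma^2+o_P(1).$$

The leading terms form the mean squared error of $\tilde\beta$ in predicting a new response. So any gain in prediction from a non-convex penalty gives a corresponding gain in interval length. Minimizing $\hat v$ over a fixed finite list of maps selects an asymptotically best predictor in the list.

Suppose in addition that $\mathbb E\|\beta^*-\beta^0\|_\Sigma^2\to0$, at any rate. Then Theorems 2–4 give asymptotically exact coverage for every group of bounded size, and $\hat v\to\sigma^2$ in probability.

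## 4. Group SCAD, Group MCP and Best Subset Selection

We now remove the exceptional groups for the usual non-convex penalties. Consider the penalized map with
$$\mathcal D=\{u:\|u\|_\Sigma\le R,\ u\text{ has at most }k_n\text{ nonzero groups}\}$$
and
$$P(u)=\sum_gP_g(u_g),\qquad 0=P_g(0)\le P_g\le b_n,$$
where each $P_g$ is lower semicontinuous. Best subset selection has $b_n=0$. Group SCAD and group MCP, with tuning parameter $\lambda_n$ and fixed shape parameter, have $b_n=O(n\lambda_n^2)$.

**Assumption 4.1 (Proportional regime).** The quantities $K/n$, $n/k_n$, $p_{\max}$, $\|\beta^0\|_\Sigma$, $\sigma^{\pm1}$ and $\tau^{\pm1}$ are at most $C_3$, and $k_np_{\max}\le(1-c_1)n$.

For fixed $R$, this implies Assumptions 3.2 and 3.3. Let $s_\Theta$ be the largest number of nonzero blocks in a block column of $\Theta$.

**Theorem 5 (Coverage for every group).** *Let Assumptions 3.1, 3.4 and 4.1 hold, and let $R$ be a sufficiently large constant.*

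1. *If $s_\Theta(1+b_n)=o(n)$, then*
$$\sup_{\|\beta^0\|_\Sigma\le C_3}\ \max_{g\le K}\ \big|\mathbb P(\beta_g^0\in\mathcal C_g)-(1-\alpha)\big|\to0.$$
2. *Suppose that $P=0$, that $\beta^0$ has at most $k_n$ nonzero groups, and that $2k_np_{\max}\le(1-c_1)n$. Then $\hat v\le C'(\sigma^2+\tau^2)+o_P(1)$, where $C'$ depends only on $c_1$ and the bound on $K/n$.*

For SCAD and MCP with $\lambda_n\asymp n^{-1/2}$, part 1 asks only that $s_\Theta=o(n)$.

In part 2, the width is governed by the noise and not by the signal, with up to nearly $n/2$ active variables. For the LASSO, by contrast, the worst-case ratio of risk to noise variance is infinite above the $\ell_1$ recovery threshold (Donoho, Maleki and Montanari, 2011).

## 5. Discussion

The projection-posterior was introduced as a way to carry the guarantees of a penalized estimator over to a posterior. The results here show that it also has guarantees that are not known for the estimator itself. Averaging over the draws supplies the regularity that earlier work obtained from convexity.

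There are three limitations. First, (2.1) must be solved globally, or (2.2) sampled exactly, which can be expensive. The proofs do not cover local minima found by coordinate descent, or coverage after data-driven tuning. Second, the design must be Gaussian, which excludes the spline designs of additive models. Third, the constants have not been optimized, and we report no numerical study.

## Supplementary Materials

### Supplement A: Proofs of the Theorems

Except in Theorem 1, we may assume that $n$ is large. Put $e=\varepsilon+Z$. For a continuous function $H$ on $\mathcal D$, define
$$\Psi[H]=\min_{u\in\mathcal D}\{H(u)+P(u)\}\qquad\text{or}\qquad\Psi[H]=-\kappa\log\int\exp(-H/\kappa)\,d\pi,$$
according to the map. Let $\langle\cdot\rangle_H$ denote evaluation at the minimizer in the first case, and the average under the tilted measure in the second.

The functional $\Psi$ is monotone and commutes with adding constants. It is therefore 1-Lipschitz in the supremum norm. By the definition of the minimum, or by Jensen's inequality,
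$$\Psi[H+H']\le\Psi[H]+\langle H'\rangle_H.\tag{A.1}$$
The optimal value is
$$F(X,e)=\Psi\big[\tfrac12\|e-X(u-\beta^0)\|^2\big],$$
and $\langle\cdot\rangle$ without a subscript refers to this objective.

We use three standard Gaussian inequalities. In the first two, $z$ is standard normal, and $f$ is locally Lipschitz with $f$ and $\nabla f$ square integrable.

* **Poincaré.** $\mathbb E\|f(z)-\mathbb Ef(z)\|^2\le\mathbb E\|\nabla f\|_F^2$.
* **Second-order Stein** (Bellec and Zhang, 2021). If $f$ and $z$ have the same dimension, then $\mathbb E(z^\top f-\operatorname{div}f)^2\le\mathbb E\|f\|^2+\mathbb E\|\nabla f\|_F^2$.
* **Sudakov–Fernique.** Let $G_1,G_2$ be continuous centered Gaussian processes on $\mathcal D$. If every increment of $G_1$ has variance at least that of the same increment of $G_2$, then $\mathbb E\Psi[H+G_1]\le\mathbb E\Psi[H+G_2]$.

For finite $\mathcal D$, the interpolation proof in Chatterjee (2005) gives the last inequality for both forms of $\Psi$. The compact case follows by partitioning $\mathcal D$ into small cells, each carrying its infimum of $P$ or its $\pi$-mass.

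The following three lemmas are proved in Supplement B.

**Lemma 1 (Derivatives).** *As a function of $(X,\varepsilon)$, the vector $\bar r$ is locally Lipschitz, and it and its derivatives have polynomial growth. For orthogonal $O$, we have $\bar r(OX,O\varepsilon)=O\bar r(X,\varepsilon)$. Almost everywhere,*
$$\frac{\partial\bar r_i}{\partial X_{lj}}=-\tau^{-2}\,\mathbb E_*\big[Z_ir_l(\beta^*-\beta^0)_j\big],\qquad\frac{\partial\bar r_i}{\partial\varepsilon_l}=\tau^{-2}\,\mathbb E_*[Z_ir_l].$$

**Lemma 2 (Restricted singular values).** *Let $W$ be a standard Gaussian matrix with $n-1$ or $n$ rows. Let $L_-$ and $L_+$ be the extreme values of $\|Wx\|/\|x\|$ over a union of at most $e^{C_1n}$ subspaces of dimension at most $(1-c_1)n+2$. Then, for $t\ge0$,*
$$\mathbb P(L_-\le c\sqrt n)\le e^{-n},\qquad\mathbb P(L_+>C\sqrt n+t)\le e^{-n-t^2/2},$$
*where $c$ and $C$ depend only on $c_1$ and $C_1$.*

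**Lemma 3 (Growth with the noise level).** *Let $h:\mathcal D\to\mathbb R^p$ be continuous with $\|h\|\le C_0$. Suppose its range lies in a union of at most $e^{C_1n}$ subspaces of dimension at most $(1-c_1)n+1$. Let $G\in\mathbb R^{n\times p}$ and $z\in\mathbb R^n$ be independent and standard Gaussian, and put*
$$F_v=\Psi\big[\tfrac12\|\sqrt v\,z-Gh(u)\|^2\big].$$
*For $v\le v'$ in a fixed compact subset of $(0,\infty)$, on which the constants may depend,*
$$\operatorname{Var}F_v\le Cn,\qquad\mathbb EF_{v'}-\mathbb EF_v\ge c(v'-v)n-C\sqrt n.$$

Under Assumptions 3.1–3.3, Lemma 2 applies to $X\Sigma^{-1/2}$ and the subspaces $\Sigma^{1/2}(V+\mathbb R\beta^0)$, where $V$ runs over the subspaces covering $\mathcal D$. Therefore
$$\|r\|\le\|\varepsilon\|+\|Z\|+C_0L_+,\qquad|\nu|\le\|Z\|\|r\|/\tau^2.\tag{A.2}$$
In particular, $\|r\|/\sqrt n$ and $\nu/n$ have bounded moments of every order, and $\mathbb P(\|r\|>C\sqrt n)\le3e^{-n}$.

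**Proof of Theorem 1.** Put $S=X\Theta A$, $X_\perp=X-SA^\top$ and $t=A^\top(\beta^*-\beta^0)$. The matrix $S$ is standard Gaussian and independent of $(X_\perp,\varepsilon)$. With the latter held fixed, Lemma 1 gives
$$\frac{\partial\bar r_i}{\partial S_{lj}}=-\tau^{-2}\,\mathbb E_*[Z_ir_lt_j].$$
Let $S_j$ be the $j$th column of $S$. Summing over $i=l$ gives $\operatorname{div}_{S_j}\bar r=-\mathbb E_*[\nu t_j]$. Hence
$$(A^\top T)_j=S_j^\top\bar r-\operatorname{div}_{S_j}\bar r.\tag{A.3}$$

The variables $Z_i/\tau$ are orthonormal under $\mathbb E_*$. Bessel's inequality, applied to each $r_lt_j$, gives
$$\mathcal E:=\mathbb E\|\nabla_S\bar r\|_F^2\le\tau^{-2}\,\mathbb E\big[\|r\|^2\|t\|^2\big].\tag{A.4}$$

Let $f_0=\mathbb E(\bar r\mid X_\perp,\varepsilon)$. The Poincaré inequality gives $\mathbb E\|\bar r-f_0\|^2\le\mathcal E$. Apply the second-order Stein inequality to $\bar r-f_0$ in each column $S_j$, and sum over $j$. By (A.3),
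$$\mathbb E\|A^\top T-S^\top f_0\|^2\le(d+1)\mathcal E.$$

Put $\zeta=S^\top f_0/\|f_0\|$, using a fixed unit vector in place of $f_0/\|f_0\|$ when $f_0=0$. Then $\zeta\sim\mathcal N_d(0,I)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big\|S^\top f_0-\|\bar r\|\zeta\big\|\le\mathbb E\big[\|\bar r-f_0\|\,\|\zeta\|\big]\le\sqrt{d\mathcal E}.$$
Since $\sqrt{d+1}+\sqrt d\le3\sqrt d$, the theorem follows. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $h(u)=\Sigma^{1/2}(u-\beta^0)$. Call its growth constant $c_*$; we may take $c_*\le1$. By (A.1),
$$F(X,e+c_*Z)-F(X,e)\le c_*\langle Z^\top r\rangle+\tfrac12c_*^2\|Z\|^2.$$
The coordinate variance of $e+c_*Z$ exceeds that of $e$ by at least $2c_*\tau^2$. By Lemma 3, the left side is at least $2c_*^2\tau^2n$ minus a variable of $L^1$ norm $O(\sqrt n)$. Also, $\|Z\|^2-n\tau^2$ has $L^1$ norm $O(\sqrt n)$. Therefore
$$\mathbb E\big(\tfrac32c_*n-\langle\nu\rangle\big)_+\le C\sqrt n.$$
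For the penalized map, $\langle\nu\rangle=\nu$, which proves the last assertion. For either map, the inequalities of Jensen and Markov give $\mathbb P(\bar\nu<c_*n)\le Cn^{-1/2}$.

Repeating the argument with $e+c_*\varepsilon$ gives
$$\mathbb P(\varepsilon^\top\bar r<c_*\sigma^2n)\le Cn^{-1/2}.$$
Since $\|\bar r\|\ge\varepsilon^\top\bar r/\|\varepsilon\|$, the lower bound on $\|\bar r\|$ follows. The upper bounds follow from (A.2). ∎

**Proof of Theorem 3.** Choose $A$ so that $A^\top u=\Theta_{gg}^{-1/2}u_g$. Then $A^\top\Theta A=I$ and $\|A^\top u\|\le\|u\|_\Sigma$. By (A.2) and its tail bound,
$$\mathbb E\big[\|r\|^2\|A^\top(\beta^*-\beta^0)\|^2\big]\le Cn(\delta_g+n^{-3}).$$
On the event of Theorem 2, we have $\beta_g^0\in\mathcal C_g$ exactly when $\|A^\top T\|^2/\|\bar r\|^2\le\chi^2_{p_g,1-\alpha}$.

The density of $\|\zeta\|$ is at most one in every dimension. By Theorems 1 and 2 and Markov's inequality, the coverage error is at most
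$$Cn^{-1/2}+\eta+C\eta^{-1}\sqrt{p_g(\delta_g+n^{-3})}$$
for every $\eta>0$. Optimizing over $\eta$ and using $p_g\le n$ proves the first claim.

Under Assumption 3.4, $\|\Theta_{gg}^{-1}\|_{\rm op}\le C_2$. Hence
$$\sum_g\delta_g\le C_2\,\mathbb E\|\beta^*-\beta^0\|^2\le C_2^2C_0^2.$$
A group with error above $\eta+Cn^{-1/2}$ has $\delta_g\ge c\eta^4/p_{\max}$, which gives the count. ∎

**Proof of Corollary 1.** Let $\hat T$, $\hat r$ and $\hat\nu$ be the versions of $T$, $\bar r$ and $\bar\nu$ that use $\hat\Theta$ and the $M$ draws. The moments of $\|X\|_{\rm op}/\sqrt p$ are bounded, because $n=O(p)$. Together with (A.2), this gives
$$\mathbb E\|\Theta X^\top r+\nu(\beta^*-\beta^0)\|^2\le Cnp.$$
So $\|T\|^2=O_P(np)$, and the Monte Carlo error in $T$ has squared norm $O_P(np/M)$. Replacing $\Theta$ by $\hat\Theta$ adds $(\hat\Theta-\Theta)X^\top\hat r$, whose squared norm is $o_P(np)$.

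By Theorem 2 and (A.2), both $\|\hat r\|/\|\bar r\|$ and $\hat\nu/\bar\nu$ tend to one in probability. Since $K\asymp p$,
$$\frac1K\sum_g\bigg\|\frac{\hat\Theta_{gg}^{-1/2}\hat T_g}{\|\hat r\|}-\frac{\Theta_{gg}^{-1/2}T_g}{\|\bar r\|}\bigg\|^2\to0$$
in probability. Also, $K^{-1}\sum_g\delta_g^{1/2}\le CK^{-1/2}$. Average the argument for Theorem 3 over $g$ with $\eta$ fixed, and then let $\eta\downarrow0$. ∎

**Proof of Theorem 4.** Let $W=(X\Sigma^{-1/2},\varepsilon/\sigma)$, a standard Gaussian matrix with rows $w_i\in\mathbb R^{p+1}$. Put
$$f(W)=\bar r,\qquad q=\big(-\Sigma^{1/2}(\beta^*-\beta^0),\ \sigma\big).$$
By Lemma 1, the Jacobian of $f$ with respect to column $j$ of $W$ is $J_j=\tau^{-2}\mathbb E_*[Zr^\top q_j]$. Define
$$m=\frac1n(\operatorname{tr}J_j)_{j\le p+1}=\frac1n\sum_i\nabla_{w_i}f_i=\frac1n\mathbb E_*[\nu q].$$
When $\bar\nu\neq0$, we have $\|m\|^2=(\bar\nu/n)^2(\sigma^2+\|\tilde\beta-\beta^0\|_\Sigma^2)$. By Theorem 2, it suffices to show that
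$$\|f\|^2/n-\|m\|^2\to0\quad\text{in probability}.\tag{A.5}$$

By (A.2) and Bessel's inequality, $\|f\|/\sqrt n$, $\|\nabla f\|_F/\sqrt n$ and $\|m\|$ have bounded moments of every order. Write $\mathbb E_i$ for integration over $w_i$, and put $m^{(i)}=\mathbb E_im$.

*Step 1: the gradient of $f_1$ in its own row is close to $m$.* Equivariance gives $J_j(OW)=OJ_j(W)O^\top$. For a uniform unit vector $\omega$, the form $\omega^\top J\omega$ has mean $\operatorname{tr}J/n$ and variance at most $2\|J\|_F^2/n^2$. Averaging over a uniformly distributed $O$ gives
$$\mathbb E\|\nabla_{w_1}f_1-m\|^2\le2n^{-2}\,\mathbb E\|\nabla f\|_F^2\le C/n.\tag{A.6}$$

*Step 2: $m$ depends little on one row.* Let $f_{-1}$ and $W_{-1}$ omit the first coordinate and the first row, and put $k=f_{-1}-\mathbb E_1f_{-1}$. Let $\operatorname{Div}k$ be the vector of divergences of $k$ in the $p+1$ columns of $W_{-1}$. Then
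$$n(m-m^{(1)})=(I-\mathbb E_1)\nabla_{w_1}f_1+\operatorname{Div}k.$$
The Poincaré inequality in $w_1$ and exchangeability of the rows give
$$\mathbb E\|k\|^2\le n^{-1}\,\mathbb E\|\nabla f\|_F^2\le C,$$
$$\mathbb E\|W_{-1}^\top k\|^2\le n^{-1}\,\mathbb E\big[\|W\|_{\rm op}^2\|\nabla f\|_F^2\big]\le C(n+p).$$
The second-order Stein inequality, summed over the columns, gives
$$\mathbb E\|W_{-1}^\top k-\operatorname{Div}k\|^2\le(p+1)\mathbb E\|k\|^2+\mathbb E\|\nabla f\|_F^2\le C(n+p).$$
Combining these bounds with (A.6),
$$\mathbb E\|m-m^{(1)}\|^2\le C(n+p)/n^2\to0.\tag{A.7}$$

*Step 3: $f_1$ is nearly linear in $w_1$.* By equivariance, $f_1$ is odd in $w_1$, so $\mathbb E_1f_1=0$. The Poincaré inequality, (A.6) and (A.7) give
$$\mathbb E(f_1-w_1^\top m^{(1)})^2\le\mathbb E\|\nabla_{w_1}f_1-m^{(1)}\|^2\to0.$$
Put $\Delta_i=(w_i^\top m^{(i)})^2-\|m^{(i)}\|^2$. By exchangeability, the left side of (A.5) differs from $n^{-1}\sum_i\Delta_i$ by $o(1)$ in $L^1$.

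*Step 4: a law of large numbers.* Let $\Delta_2'$ be $\Delta_2$ with $m^{(2)}$ replaced by $\mathbb E_1m^{(2)}$. It does not depend on $w_1$, and $\mathbb E_1\Delta_1=0$. Thus $\mathbb E\Delta_1\Delta_2'=0$. Neither $m^{(2)}$ nor $\mathbb E_1m^{(2)}$ depends on $w_2$, so
$$\mathbb E(\Delta_2-\Delta_2')^2\le C\,\mathbb E\Big[\|m^{(2)}-\mathbb E_1m^{(2)}\|^2\big(\|m^{(2)}\|+\|\mathbb E_1m^{(2)}\|\big)^2\Big].$$
This tends to zero by (A.7), Jensen's inequality and the moment bounds. Hence $\mathbb E\Delta_1\Delta_2\to0$. As $\mathbb E\Delta_1^2\le C$, we obtain $n^{-1}\sum_i\Delta_i\to0$ in $L^2$. This proves (A.5). ∎

**Proof of Theorem 5(1).** By Theorem 3, it suffices to show that $\delta_g\to0$ along arbitrary sequences of $g$ and $\beta^0$. Take $A$ as in the proof of Theorem 3. Put $S=X\Theta A$ and $Q=I-\Theta AA^\top$. Then $Q$ is an orthogonal projection for $\|\cdot\|_\Sigma$, and $XQ$ is independent of $S$. Define
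$$F_\perp(y)=\min_{u\in\mathcal D}\big\{\tfrac12\|y-XQ(u-\beta^0)\|^2+P(u)\big\}.$$
Let $t^*=A^\top(\beta^*-\beta^0)$. Since $X(\beta^*-\beta^0)=XQ(\beta^*-\beta^0)+St^*$,
$$F(X,e)\ge F_\perp(e-St^*).\tag{A.8}$$

Next we bound $F(X,e)$ from above. Let $u^\circ$ attain $F_\perp(e)$, and put $u'=\beta^0+Q(u^\circ-\beta^0)$. Comparison with $u=0$ gives
$$\|XQ(u^\circ-\beta^0)\|\le\|e\|+\|e+XQ\beta^0\|.$$
Apply Lemma 2 to the subspaces $\Sigma^{1/2}Q(V+\mathbb R\beta^0)$. With probability tending to one, $\|u'\|_\Sigma\le R_0$, where $R_0$ does not depend on $R$. Take $R\ge R_0+1$.

The vectors $u'$ and $u^\circ$ differ on at most $s_\Theta$ groups. Let $u''$ keep the $k_n$ groups of $u'$ with the largest norms. Then
$$\|u''-u'\|^2\le(s_\Theta/k_n)\|u'\|^2,\qquad P(u'')\le P(u^\circ)+s_\Theta b_n.$$
So $u''\in\mathcal D$ with probability tending to one. Since $\|X\|_{\rm op}=O_P(\sqrt n)$, evaluating (2.1) at $u''$ gives
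$$F(X,e)\le F_\perp(e)+o_P(n).\tag{A.9}$$

For fixed $t$, the vector $e-St$ is independent of $XQ$ and has law $\mathcal N_n(0,(\sigma^2+\tau^2+\|t\|^2)I)$. Lemma 3, with $h(u)=\Sigma^{1/2}Q(u-\beta^0)$, gives
$$F_\perp(e-St)\ge F_\perp(e)+cn\|t\|^2-o_P(n).$$
On the ball $\|t\|\le R+C_3$, which contains $t^*$, the left side is Lipschitz in $t$ with constant $O_P(n)$. The ball has bounded dimension, so a finite net makes the inequality uniform over it.

Comparing with (A.8) and (A.9) gives $t^*=o_P(1)$. Since $t^*$ is bounded, $\delta_g=\mathbb E\|t^*\|^2\to0$. ∎

**Proof of Theorem 5(2).** For $R\ge C_3$ we have $\beta^0\in\mathcal D$, so $\|X(\beta^*-\beta^0)\|\le2\|e\|$. Apply Lemma 2 to the at most $2^K$ models with at most $2k_n$ groups. With probability tending to one,
$$\|\beta^*-\beta^0\|_\Sigma^2\le\rho:=C''(\sigma^2+\tau^2),$$
where $C''$ depends only on $c_1$ and the bound on $K/n$.

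By Theorem 2, $\mathbb E_*|\nu|=\bar\nu+o_P(n)$. Together with (A.2), this gives
$$\|\tilde\beta-\beta^0\|_\Sigma\le\frac{\mathbb E_*\big[|\nu|\,\|\beta^*-\beta^0\|_\Sigma\big]}{|\bar\nu|}\le\sqrt\rho+o_P(1).$$
Theorem 4 completes the proof. ∎

### Supplement B: Proofs of the Lemmas

**Proof of Lemma 1.** Since $\mathcal D$ is compact, $F$ is locally Lipschitz with polynomially growing gradient. By (A.1), $F$ is touched from above at each point by a smooth function. That function has gradient $\langle r\rangle$ in $e$ and $-\langle r(\beta^*-\beta^0)^\top\rangle$ in $X$. Wherever the corresponding gradients of $F$ exist, we therefore have
$$\nabla_eF=\langle r\rangle,\qquad\nabla_XF=-\langle r(\beta^*-\beta^0)^\top\rangle.\tag{B.1}$$
This holds for any choice of minimizer. By Rademacher's theorem, each gradient exists almost everywhere in its own variable, for every value of the other.

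Gaussian integration by parts in $Z$ now gives, for all $(X,\varepsilon)$,
$$\bar r(X,\varepsilon)=\mathbb E_*\nabla_eF(X,\varepsilon+Z)=\tau^{-2}\,\mathbb E_*[Z\,F(X,\varepsilon+Z)].$$
The last expression is locally Lipschitz with the stated growth. By Fubini's theorem, its weak derivatives are obtained by differentiating $F$ under the expectation. Substituting (B.1) gives the two formulas. Equivariance follows from $F(OX,Oe)=F(X,e)$ and the rotation invariance of $Z$. ∎

**Proof of Lemma 2.** On a subspace of dimension $k$, the matrix $W$ acts as an $N\times k$ standard Gaussian matrix, with $N\in\{n-1,n\}$. We may assume $k\ge2$ by adding columns. Its extreme singular values satisfy
$$\mathbb P(s_{\max}>\sqrt N+\sqrt k+t)\le\exp(-t^2/2),\qquad\mathbb P(s_{\min}\le t)\le\Big(\frac{3\sqrt N\,t}{N-k+1}\Big)^{N-k+1};$$
see Halko, Martinsson and Tropp (2011, Section 10 and Appendix A).

For large $n$, we have $N-k+1\ge c_1n/2$. With $t=c\sqrt n$ and $c$ small, the second bound is at most $\exp\{-(C_1+1)n\}$. In the first bound, replace $t$ by $t+\sqrt{2(C_1+1)n}$. A union bound over the subspaces finishes the proof. ∎

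**Proof of Lemma 3.** As in (B.1), the squared norm of the gradient of $F_v$ in $(G,z)$ is at most
$$(C_0^2+v)\sup_u\|\sqrt vz-Gh(u)\|^2.$$
The variance bound follows from the Poincaré inequality and Lemma 2. For the growth bound, put $t=v'-v$.

*Step 1: move the additional noise into one observation.* For deterministic $y$, rotation invariance shows that $\mathbb E\Psi[\frac12\|y-Gh\|^2]$ is a function $\psi(\|y\|)$ of the norm alone. By Lemma 2,
$$|\psi(a)-\psi(a')|\le C(\sqrt n+a+a')|a-a'|.$$
The vectors $\sqrt{v'}z$ and $(\sqrt vz_1,\dots,\sqrt vz_{n-1},\sqrt{nt})$ both have norm $\sqrt{nv'}+O(1)$ in $L^2$. Exchanging them therefore changes the expected value by $O(\sqrt n)$.

Let $x$ be the last row of $G$, and let $W$ consist of the first $n-1$ rows of $(G,z)$. Put
$$q(u)=(-h(u),\sqrt v),\qquad H(u)=\tfrac12\|Wq(u)\|^2.$$
We have shown that
$$\mathbb EF_{v'}\ge\mathbb E\Psi\big[H+\tfrac12(\sqrt{nt}-x^\top h)^2\big]-C\sqrt n.$$
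For $b\ge0$, the inequality $\frac12s^2\ge b\sqrt n\,s-\frac12b^2n$ then gives
$$\mathbb EF_{v'}\ge\mathbb E\Psi\big[H-b\sqrt n\,x^\top h\big]+bn\sqrt t-\tfrac12b^2n-C\sqrt n.\tag{B.2}$$
Also, by (A.1) and the independence of $(x,z_n)$ from $W$,
$$\mathbb EF_v\le\mathbb E\Psi[H]+\tfrac12(v+C_0^2).\tag{B.3}$$

*Step 2: perturb the design without changing its law.* Let $W'$ be an independent copy of $W$, and let $0\le a\le\frac12$. The matrix $\sqrt{1-a^2}\,W+aW'$ has the same law as $W$. Expand the square, and bound $\sup_u\|W'q(u)\|^2$ by Lemma 2. This gives
$$\mathbb E\Psi[H]\le\mathbb E\Psi\big[H+a\sqrt{1-a^2}\,(Wq)^\top W'q\big]+Ca^2n.\tag{B.4}$$

*Step 3: compare the two perturbations.* Given $W$, the process $(Wq)^\top W'q$ is centered Gaussian. Its increment between $q_1=(-h_1,\sqrt v)$ and $q_2=(-h_2,\sqrt v)$ has standard deviation
$$\|Wq_1q_1^\top-Wq_2q_2^\top\|_F\ge\|Wq_1\|\operatorname{dist}(q_1,\mathbb Rq_2).$$
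To see the inequality, multiply on the right by the projection orthogonal to $q_2$. Moreover,
$$\operatorname{dist}(q_1,\mathbb Rq_2)^2=\|h_1-h_2\|^2-\frac{\{(h_1-h_2)^\top h_2\}^2}{\|h_2\|^2+v}\ge\frac{v}{C_0^2+v}\|h_1-h_2\|^2.$$

By Lemma 2, outside an event of probability $\exp(-n)$, we have $\|Wq(u)\|\ge c\sqrt{nv}$ for all $u$. Every increment then has standard deviation at least $c_2\sqrt n\|h_1-h_2\|$, for a constant $c_2>0$. This is the standard deviation of the corresponding increment of $c_2\sqrt n\,x^\top h$.

Given $0\le b\le c_2/4$, choose $a\le2b/c_2$ with $c_2a\sqrt{1-a^2}=b$. Apply the Sudakov–Fernique inequality to the right side of (B.4), conditionally on $W$. The suprema of both processes have $L^2$ norm $O(n)$ by Lemma 2, so the exceptional event contributes $O(n\exp(-n/2))$. We obtain
$$\mathbb E\Psi[H]\le\mathbb E\Psi\big[H-b\sqrt n\,x^\top h\big]+Cb^2n+C.\tag{B.5}$$

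*Step 4: conclude.* By (B.2), (B.3) and (B.5), for $0\le b\le c_2/4$,
$$\mathbb EF_{v'}-\mathbb EF_v\ge n(b\sqrt t-C_4b^2)-C\sqrt n.$$
Since $t$ is bounded, we may enlarge $C_4$ so that $b=\sqrt t/(2C_4)$ is admissible. The right side then equals $nt/(4C_4)-C\sqrt n$. ∎
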